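# A Short Proof of the Logical Characterization of Metrics for Finite Concurrent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-player concurrent stochastic game with finitely many states and moves, the distance between two states can be measured in two ways. One takes the least fixpoint of a one-step comparison of the states. The other takes the supremum, over all formulas of the quantitative μ-calculus, of the difference in value at the two states. De Alfaro, Majumdar, Raman, and Stoelinga proved that the two agree for their *a priori* bisimulation metric, and that the positive one-player formulas characterize their simulation metric in the same way.

We give a short proof of both statements. It rests on one observation: a valuation that is nonexpansive for the logical distance becomes *exactly* the value of a formula when it is multiplied by any factor in $[0,1)$. The factor commutes with the one-step operator of the game, and the hard direction of the theorem follows in one line. The proof needs no Picard iteration, no continuity lemma, and no error estimates.

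## 1. Introduction

In a concurrent game, two players repeatedly and simultaneously pick moves, possibly at random, and each pair of moves yields a distribution over next states. A goal assigns to each state the probability of success that a player can secure from it. The quantitative μ-calculus $q\mu$ is a language for such goals, and two states are behaviorally close if every formula takes nearly the same value at both.

De Alfaro, Majumdar, Raman, and Stoelinga [2] showed that, on finite game structures, this notion of closeness has a local description. They defined the *a priori* simulation metric $[\preceq_1]$ and bisimulation metric $[\simeq_g]$ as least fixpoints, and proved that

$$[s\preceq_1 t]=\sup_{\varphi\in q\mu_1^+}\big([\![\varphi]\!](s)-[\![\varphi]\!](t)\big),\qquad [s\simeq_g t]=\sup_{\varphi\in q\mu}\big|[\![\varphi]\!](s)-[\![\varphi]\!](t)\big|,$$

where $q\mu_1^+$ is the positive player 1 fragment. The difficulty is that the metrics compare states using *all* nonexpansive valuations, whereas the logic can use only those that are values of formulas. The proof in [2] first shows that the metrics are limits of Picard iterates. It then approximates nonexpansive valuations by formulas at each iterate, using ideas from [4, 9].

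Many theorems of this kind are now known. The coalgebraic theorems of [7, 8, 16] also proceed through approximants of the metric. For labelled Markov chains, each Picard iterate can be witnessed exactly by formulas [10, 13], after which one appeals to the convergence of the iteration. A more direct plan, in the style of the classical Hennessy–Milner theorem [6], is to show that the logical distance is itself a prefixpoint of the metric transformer. Deng, Du, and Gebler [3] follow this plan for finite probabilistic transition systems, and theirs is the argument closest to ours. General frameworks that avoid iterating the metric are given in [1, 5]. In these direct proofs, formulas capture the nonexpansive valuations only up to approximation or closure, and one must then show that the modalities respect this passage.

We show that for finite games this step can be dropped. If $k$ is nonexpansive for the logical distance and $0\le\lambda<1$, then $\lambda k$ is the value of a formula. Scaling the payoffs of a one-step game by $\lambda$ scales its value by $\lambda$, so there is nothing to estimate. In the other direction, we handle the fixpoint operators of the calculus by a standard lattice argument that uses only monotonicity. Simulation and bisimulation are treated together, and the reciprocity of the metrics follows as a corollary. The only results we assume are the Knaster–Tarski theorem and the minimax theorem for matrix games.

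The formula that defines $\lambda k$ is the familiar maximum of minima of [2, 3, 4], which goes back to the lattice form of the Stone–Weierstrass theorem [11]. Scaling also has precedents: it appears in [2] in the proofs about continuity and about kernels, and multiplicative slack is common in the theory of Lipschitz functions [15]. Our contribution is to scale against the logical distance itself. This makes the construction exact and lets homogeneity finish the proof.

## 2. Games and Goals

We use the definitions of [2]. A *valuation* over a finite set $S$ is a map $k:S\to[0,1]$. Under the pointwise order, the valuations form a complete lattice $\mathcal F$. We write $\sqcup$ and $\sqcap$ for maximum and minimum, and $\oplus$ and $\ominus$ for addition and subtraction truncated to $[0,1]$. All of these act pointwise on functions.

A *(directed) metric* is a map $d:S^2\to[0,1]$ with $d(s,s)=0$ and $d(s,t)\le d(s,u)+d(u,t)$. Metrics are closed under pointwise suprema, so they too form a complete lattice. If $A\subseteq\mathcal F$ contains a constant, then

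$$(s,t)\mapsto\sup_{f\in A}\big(f(s)-f(t)\big)\tag{1}$$

is a metric.

We use the Knaster–Tarski theorem [12] in the following form. *A monotone map $F$ of a complete lattice into itself has a least fixpoint, which lies below every $g$ with $F(g)\le g$, and a greatest fixpoint, which lies above every $g$ with $g\le F(g)$.*

### 2.1. Game Structures

Throughout, we fix a *game structure*, consisting of:

- a finite set $S$ of states;
- a valuation $[v]$ for each $v$ in a finite set $\mathcal V$ of observation variables;
- for each player $i\in\{1,2\}$ and state $s$, a finite nonempty set $\Gamma_i(s)$ of moves;
- for each state $s$ and moves $a_1\in\Gamma_1(s)$, $a_2\in\Gamma_2(s)$, a probability distribution $\delta(s,a_1,a_2)$ over $S$.

The opponent of player $i$ is denoted ${\sim}i$. Let $\mathcal D_i(s)$ be the set of distributions over $\Gamma_i(s)$. The *predecessor operator* $\mathrm{Pre}_i:\mathcal F\to\mathcal F$ is

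$$\mathrm{Pre}_i(k)(s)=\sup_{x_i\in\mathcal D_i(s)}\ \inf_{x_{\sim i}\in\mathcal D_{\sim i}(s)}\ \sum_{a_1,a_2,t}x_1(a_1)\,x_2(a_2)\,\delta(s,a_1,a_2)(t)\,k(t).$$

The sum is linear in $k$ with nonnegative coefficients. Hence $\mathrm{Pre}_i$ is monotone, and it is *homogeneous*:

$$\mathrm{Pre}_i(\lambda k)=\lambda\,\mathrm{Pre}_i(k)\qquad(0\le\lambda\le1).\tag{2}$$

The minimax theorem [14] states that $\max_x\min_y x^{\top}My=\min_y\max_x x^{\top}My$ for every real matrix $M$, where $x$ and $y$ range over probability vectors. It gives

$$\mathrm{Pre}_{\sim i}(k)=1-\mathrm{Pre}_i(1-k).\tag{3}$$

### 2.2. Quantitative μ-calculus

**Syntax.** Formulas are generated by

$$\varphi::=c\mid v\mid Z\mid\neg\varphi\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\varphi\oplus c\mid\varphi\ominus c\mid\mathrm{pre}_1(\varphi)\mid\mathrm{pre}_2(\varphi)\mid\mu Z.\varphi\mid\nu Z.\varphi,$$

where $c\in[0,1]$, $v\in\mathcal V$, and $Z$ is a calculus variable. An even number of negations must separate each bound occurrence of $Z$ from its binder. We call $\oplus\, c$ and $\ominus\, c$ *shifts*. The set of closed formulas is $q\mu$. Its subset $q\mu_i^+$ consists of the formulas that do not use $\mathrm{pre}_{\sim i}$ and that negate only observation variables.

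**Semantics.** Given an assignment $\xi$ of valuations to calculus variables, a formula denotes a valuation $[\![\varphi]\!]_\xi$. The atoms $c,v,Z$ denote $c,[v],\xi(Z)$. Negation denotes $k\mapsto1-k$, and $\vee,\wedge,\oplus,\ominus,\mathrm{pre}_i$ denote $\sqcup,\sqcap,\oplus,\ominus,\mathrm{Pre}_i$. The formulas $\mu Z.\varphi$ and $\nu Z.\varphi$ denote the least and greatest fixpoints of the map $k\mapsto[\![\varphi]\!]_{\xi[Z\mapsto k]}$, which is monotone by the condition on negations. For closed formulas we omit $\xi$.

## 3. Metrics

### 3.1. Metrics for Concurrent Games

The valuations that are *nonexpansive* for a metric $d$ form the set

$$C(d)=\{k\in\mathcal F\mid k(s)\le k(t)+d(s,t)\text{ for all }s,t\in S\}.$$

The a priori metric transformer of player $i$ is

$$H_i(d)(s,t)=\max_{v\in\mathcal V}\big|[v](s)-[v](t)\big|\ \sqcup\ \sup_{k\in C(d)}\big(\mathrm{Pre}_i(k)(s)-\mathrm{Pre}_i(k)(t)\big).$$

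The function $H_i(d)$ has the form (1), so it is a metric. Moreover $H_i$ is monotone, since $C(d)$ grows with $d$.

**Definition 3.1** ([2]). The *a priori simulation metric* $[\preceq_i]$ is the least fixpoint of $H_i$. The *a priori bisimulation metric* $[\simeq_i]$ is the least fixpoint of the symmetrized transformer $\bar H_i$, given by $\bar H_i(d)(s,t)=H_i(d)(s,t)\sqcup H_i(d)(t,s)$. Their values at $(s,t)$ are written $[s\preceq_i t]$ and $[s\simeq_i t]$.

In [2], the metric $[\simeq_i]$ is also called the least symmetrical fixpoint of $H_i$. We use the explicit form with $\bar H_i$, which is the one iterated there. That paper also allows distances above 1, but this does not affect the fixpoints, because $H_i$ never exceeds 1.

For symmetrical $d$, the conditions $\bar H_i(d)\le d$ and $H_i(d)\le d$ are equivalent. The Knaster–Tarski theorem therefore gives all that we need to know about the two metrics:

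> **(∗)** $[\preceq_i]$ is the least metric $d$ with $H_i(d)\le d$, and $[\simeq_i]$ is the least symmetrical metric $d$ with $H_i(d)\le d$.

### 3.2. Logical Characterization

The theorem follows from two lemmas. The first says that formulas are nonexpansive.

**Lemma 3.2.** *Let $d$ be a metric with $H_i(d)\le d$.*

1. *For every $\varphi\in q\mu_i^+$, we have $[\![\varphi]\!]\in C(d)$.*
2. *If $d$ is symmetrical, the same holds for every $\varphi\in q\mu$.*

*Proof.* The inequalities $k(s)\le k(t)+d(s,t)$ hold for constants, and they are preserved by shifts and by arbitrary suprema and infima. The hypothesis $H_i(d)\le d$ says that $C(d)$ contains each $[v]$ and $1-[v]$ and is closed under $\mathrm{Pre}_i$. If $d$ is symmetrical, then $C(d)$ is also closed under $k\mapsto1-k$, and hence under $\mathrm{Pre}_{\sim i}$ by (3).

We show by induction on subformulas that $[\![\varphi]\!]_\xi\in C(d)$ whenever $\xi$ takes values in $C(d)$. Only the fixpoint cases remain. In these, the induction hypothesis gives a monotone map $F:\mathcal F\to\mathcal F$ that sends $C(d)$ into itself.

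Let $m$ be the least fixpoint of $F$. Let $g$ be the greatest element of $C(d)$ below $m$, which exists by closure under suprema. Then $F(g)\in C(d)$ and $F(g)\le F(m)=m$, so $F(g)\le g$. By Knaster–Tarski, $m\le g$, and thus $m=g\in C(d)$. Reversing the order gives the case of the greatest fixpoint. ∎

The second lemma is a converse, up to scaling. For a set $\Phi\subseteq q\mu$ that contains the constants, define the *logical distance*

$$d_\Phi(s,t)=\sup_{\varphi\in\Phi}\big([\![\varphi]\!](s)-[\![\varphi]\!](t)\big).$$

It is a metric by (1).

**Lemma 3.3.** *Let $\Phi\subseteq q\mu$ contain the constants and be closed under $\vee$, $\wedge$, and shifts. For every $k\in C(d_\Phi)$ and $0\le\lambda<1$, there is $\varphi\in\Phi$ with $[\![\varphi]\!]=\lambda k$.*

*Proof.* For each pair of states $s,t$, there is $\psi\in\Phi$ with

$$[\![\psi]\!](s)-[\![\psi]\!](t)\ \ge\ \lambda\, d_\Phi(s,t)\ \ge\ \lambda k(s)-\lambda k(t).$$

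Indeed, a constant will do if $d_\Phi(s,t)=0$, and otherwise $\lambda\, d_\Phi(s,t)$ is strictly below the supremum. Shift $\psi$ up or down by $|\lambda k(s)-[\![\psi]\!](s)|$, so that its value at $s$ becomes $\lambda k(s)$. The resulting formula $\varphi_{st}$ satisfies

$$[\![\varphi_{st}]\!](s)=\lambda k(s),\qquad[\![\varphi_{st}]\!](t)\le\lambda k(t).$$

Truncation preserves the inequality because $\lambda k(t)\ge0$. Thus the value of $\bigwedge_{t\in S}\varphi_{st}$ is at most $\lambda k$ everywhere and equals $\lambda k$ at $s$. It follows that $\varphi=\bigvee_{s\in S}\bigwedge_{t\in S}\varphi_{st}$ has value $\lambda k$. ∎

**Theorem 3.4.** *For every finite game structure, every player $i\in\{1,2\}$, and all states $s,t$,*

$$[s\preceq_i t]=\sup_{\varphi\in q\mu_i^+}\big([\![\varphi]\!](s)-[\![\varphi]\!](t)\big),\qquad[s\simeq_i t]=\sup_{\varphi\in q\mu}\big|[\![\varphi]\!](s)-[\![\varphi]\!](t)\big|.$$

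*Both suprema are unchanged if restricted to fixpoint-free formulas.*

*Proof.* Lemma 3.2 and (∗) give "$\ge$" in both equations.

For "$\le$", let $\Phi$ be the set of fixpoint-free formulas of $q\mu_i^+$ in the first case, and of $q\mu$ in the second. Given $k\in C(d_\Phi)$ and $0\le\lambda<1$, take $\varphi$ from Lemma 3.3. By (2), for all states $s,t$,

$$\lambda\big(\mathrm{Pre}_i(k)(s)-\mathrm{Pre}_i(k)(t)\big)=[\![\mathrm{pre}_i(\varphi)]\!](s)-[\![\mathrm{pre}_i(\varphi)]\!](t)\le d_\Phi(s,t).$$

Since $\lambda<1$ is arbitrary and $\Phi$ contains every $v$ and $\neg v$, we obtain $H_i(d_\Phi)\le d_\Phi$. In the first case, (∗) gives $[\preceq_i]\le d_\Phi$. In the second, $\Phi$ is closed under negation, so $d_\Phi$ is symmetrical, and (∗) gives $[\simeq_i]\le d_\Phi$. ∎

### 3.3. Reciprocity and the Kernel

The reciprocity of the metrics, which is established separately in [2], can now be read off from the logic.

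**Corollary 3.5.** *In every finite game structure, $[s\simeq_1t]=[s\simeq_2t]$ and $[s\preceq_1t]=[t\preceq_2s]$ for all states $s,t$.*

*Proof.* The second supremum in Theorem 3.4 does not depend on $i$, which proves the first identity. For the other, exchange $c$ with $1-c$ in constant subformulas, $v$ with $\neg v$, $\vee$ with $\wedge$, $\oplus$ with $\ominus$, and $\mathrm{pre}_1$ with $\mathrm{pre}_2$. This is a bijection between the fixpoint-free formulas of $q\mu_1^+$ and those of $q\mu_2^+$. By (3), it turns the value $k$ into $1-k$. Now apply Theorem 3.4. ∎

The common metric $[\simeq_1]=[\simeq_2]$ is the metric $[\simeq_g]$ of the introduction. Setting distances to zero in Theorem 3.4 characterizes the kernels, which are game bisimulation and game simulation.

**Corollary 3.6.** *In every finite game structure, $[s\simeq_gt]=0$ iff all formulas of $q\mu$ agree at $s$ and $t$, and $[s\preceq_it]=0$ iff $[\![\varphi]\!](s)\le[\![\varphi]\!](t)$ for all $\varphi\in q\mu_i^+$.*

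## 4. Discussion

**Comparison with earlier proofs.** Our proof shares with that of [2] an induction on formulas and the max–min construction. It removes the following steps:

1. the continuity lemma for the metric transformer, and the resulting convergence of its Picard iteration;
2. the induction over the iterates of the metric;
3. the propagation of an additive error through the max–min construction, and then through $\mathrm{Pre}_i$;
4. the Picard iteration for $\mu$ and $\nu$, which requires open formulas, including those with nested fixpoints, to be continuous in their variables.

The direct method of [3], carried over to games, already avoids steps 1 and 2. It keeps step 3: Lemma 10 of [3] builds a formula with value between $k$ and $k+\varepsilon$, and then bounds the resulting change in expectation. In the general frameworks, this step becomes a hypothesis to be verified. In [1] it is the compatibility of the logic with a closure operator, and in [5] it is a Stone–Weierstrass property together with conditions on the modalities. Here it is replaced by the equalities $[\![\varphi]\!]=\lambda k$ and (2). The logics of [1, 3, 5] have no fixpoint operators, so those results would also need step 4, or a substitute, to yield Theorem 3.4.

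**What the proof uses.** The simulation half of Theorem 3.4 uses only that $S$ is finite and that $\mathrm{Pre}_i$ is monotone and homogeneous. These properties do not imply continuity. For example, fix distinct states $a,b$, and let $P(k)$ be the constant $k(a)$ if $k(b)>0$, and $0$ otherwise. This operator is monotone, homogeneous, and discontinuous, and the simulation half holds for it with the same proof. So no continuity estimate is hidden in the argument.

On the other hand, Lemma 3.3 uses the finiteness of $S$, which is also assumed in [2]. Our argument does not replace the theorems of [5, 16] for infinite systems or for modalities that are not homogeneous.

**The factor $\lambda$ is needed.** Lemma 3.3 fails for $\lambda=1$, as an example from [10] shows (see also [13, Example 3.4]). Take a Markov chain with absorbing states $t,u$, and a state $s$ that moves to $s$ and to $u$ with probability $\frac12$ each. Let the only observation $v$ be $1$ at $u$ and $0$ elsewhere, and let $\Phi$ consist of all closed fixpoint-free formulas.

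The valuation $k=[\![\mu Z.(v\vee\mathrm{pre}_1(Z))]\!]$ has $k(s)-k(t)=1$, and $k\in C(d_\Phi)$ by Theorem 3.4. Now consider the absolute difference between the values of a formula at $s$ and at $t$. It is $0$ for atoms. A bound $e$ on it is preserved by the propositional connectives and shifts, and becomes $(1+e)/2$ under $\mathrm{pre}_i$. It therefore stays below $1$ on $\Phi$, so no formula of $\Phi$ has value $k$.

## 5. Conclusions

On a finite concurrent game structure, let $d$ be an a priori metric and let $L$ be the set of values of the formulas in the corresponding logic. We have shown that

$$\lambda\,C(d)\ \subseteq\ L\ \subseteq\ C(d)\qquad\text{for all }0\le\lambda<1.$$

The right inclusion is a closure property of $C(d)$. The left inclusion holds for the logical distance by a finite interpolation, and the homogeneity of the one-step game identifies that distance with $d$. This yields the logical characterization of [2], for both simulation and bisimulation.
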